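\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\lead}[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand{\done}{\hfill$\square$\par\smallskip}
\newcommand{\XX}{\mathcal X}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\arx}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}
\title{The Privacy Cost of Letting a Reader\\Question a Pooled Audit Receipt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A recorder publishes one receipt for a block of records and keeps a private index that permits exact recovery. A reader sees the receipt, asks adaptive questions about single records under a hard spending quota, and guesses the block. For independent, identically distributed records we determine the optimal exponent of its success probability. The result covers every finite fact space, every finite question menu with bounded depth per record, and every storage rate and quota. The exponent is a single-letter optimization over one-record decision trees, and one recorder attains it for all populations. On uniform grids with at most two private bits per record it reduces to an explicit two-parameter formula. We also obtain the pooled leakage rate for exogenous contexts on every finite incidence structure, which removes the symmetry hypothesis of Alpay and Alpay. On one uniform four-fact menu, the best possible exponent requires exactly $2$, $8/3$ or $4$ private states per record, according as the questions are fixed before the receipt, fixed after it, or chosen one at a time.
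\end{abstract}

\section{Introduction}
An archive holds a long block of events. The recorder publishes a receipt and keeps a private index, and the two together determine every event. A reader studies the receipt and then puts questions about individual events to a truthful policy engine. How fast can the recorder drive down the probability that this reader names the whole block?

Alpay and Alpay \cite{AA} introduced the receipt game and solved two neighboring problems. Their Theorem~5 gives the leakage rate of a pooled index when the disclosed labels do not depend on the receipt and a symmetry group is transitive on the facts. They point out that a chooser who sees the receipt can undo their construction. Their Theorems~7--10 admit such a chooser, for one record and three or four private states. We combine pooled storage with the choosing reader.

Consider a fact made of a pointer bit and a payload bit. A question names a pointer value. The answer always reveals the pointer, and it reveals the payload when the named value is right. With no receipt, a reader identifies $t$ uniform facts with probability $(3/4)^t$. If its questions are fixed in advance, the recorder can publish the pointers at no loss and keep $2^t$ states. A reader who chooses after seeing that receipt learns everything. Against such a reader the same exponent costs $(8/3)^t$ states if all questions are submitted together, and $4^t$ states if each may depend on earlier answers (Theorem~4).

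Section~\ref{sec:main} solves the adaptive game in general. Section~\ref{sec:grid} evaluates the solution on the coordinate grids of \cite{AA}. Section~\ref{sec:exo} uses the same family of recorders to settle the exogenous rate without symmetry. Section~\ref{sec:rounds} compares the timings of the questions. Section~\ref{sec:scope} identifies the borrowed tools and the closest earlier results.

\subsection{Security experiment}
Let $\XX$ be a set of $n$ facts and fix $b\ge0$. The recorder sees $\bx\in\XX^t$, draws a receipt from a finite channel $W(r\mid\bx)$, and keeps one of $K=\lfloor2^{tb}\rfloor$ private states. Exact recovery is possible precisely when every column $W(r\mid\cdot)$ has at most $K$ nonzero entries. A \emph{recorder} is a channel with this property.

A \emph{menu} is a finite family of functions on $\XX$, called questions, together with stage prices $\lambda_1,\ldots,\lambda_d\ge0$. The reader may ask at most $d$ questions about each record, and its $j$th question about a record costs $\lambda_j$. Prices $(0,1)$ give the free question and paid follow-up of \cite{AA}. The reader knows $W$ and sees $r$. It may randomize, visit the records in any order, and return to a record later. It spends at most $\beta t$ on every execution, where $\beta\ge0$, and finally guesses $\bx$. We use a hard quota because any positive expected quota lets the reader buy every answer with constant probability.

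For independent records with a common full-support law $\pi$, let $M_t$ be the infimum over recorders of the best reader's success probability. We seek
\[
 E(b,\beta)=\lim_{t\to\infty}-t^{-1}\log M_t .
\]

Logarithms are base two. The type $P_{\bx}$ of a block is its empirical law. We use the standard estimates of \cite[Ch.~2]{CK}: on fixed alphabets there are polynomially many joint types, and a conditional type class has size $2^{tH(X\mid U)}$ up to a polynomial factor. For a nonzero vector $w\ge0$ and $0\le p\le1$, the Gibbs identity reads
\begin{equation}
 \max_P\{pH(P)+\Ex_P\log w(X)\}=\log\|w\|_{1/p}. \label{eq:gibbs}
\end{equation}
``Minimax'' refers to the Kneser--Fan theorem \cite{Sion}. A maximum over a compact convex set commutes with an infimum over a convex set if the objective is concave and upper semicontinuous in the first variable and convex in the second. We also apply it to the negative of an objective.

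\section{The exact exponent of a pooled receipt}\label{sec:main}
A \emph{tree} $T$ is a deterministic policy for one record that ends in a guess. Following \cite{AA}, let $a_T(x)\in\{0,1\}$ indicate that it guesses $x$ correctly and let $c_T(x)$ be its expenditure on $x$. There are finitely many trees. The tree $T_x$ guesses $x$ at once and pays nothing. For a joint law of $X$ and a finite auxiliary variable $U$, define
\begin{align}
 J(P_{XU})&=\min_{P_{T\mid XU}}\big\{I(X;T\mid U):\ a_T(X)=1\text{ a.s.},\ \Ex\,c_T(X)\le\beta\big\},\nonumber\\
 G_b(P)&=\sup\big\{J(P_{XU}):\ P_X=P,\ H(X\mid U)\le b\big\}. \label{eq:G}
\end{align}
Informally, $U$ is what the receipt says about one record. The reader must be lucky enough to pick a tree that works, and $J$ is the cost of that luck.

\lead{Theorem 1} Fix $\XX$, a menu, $b$ and $\beta$. The function $G_b$ is continuous, and $n+2$ values of $U$ suffice in (\ref{eq:G}). For every $\varepsilon>0$ and all sufficiently large $t$ the following hold.
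\begin{enumerate}
\item[(i)] Against every recorder, some reader identifies each block $\bx$ with probability at least $2^{-t(G_b(P_{\bx})+\varepsilon)}$.
\item[(ii)] There is one recorder such that, for every type $P$, every reader identifies a uniform block of type $P$ with probability at most $2^{-t(G_b(P)-\varepsilon)}$.
\end{enumerate}
Consequently, for every full-support population $\pi$,
\begin{equation}
 E(b,\beta)=\min_P\{D(P\|\pi)+G_b(P)\}. \label{eq:main}
\end{equation}

Neither strategy uses $\pi$. The one-record optima of \cite{AA} are calibrated to the population, but the optimal pooled exponent needs no calibration. The proof occupies the next three subsections.

\subsection{Pricing the quota}
For $0<z\le1$ and a vector $v\ge0$ on $\XX$, set
\[
 N_z(v)=\max_T\sum_x a_T(x)\,z^{c_T(x)}\,v(x).
\]
This function is convex, and $\|v\|_\infty\le N_z(v)\le\|v\|_1$. A \emph{certificate} consists of one $z$ and, for each value $u$, a strictly positive vector $v_u$ with $N_z(v_u)\le1$. Put
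\begin{equation}
\begin{split}
 \Lambda(P_{XU})&=\inf_{\text{certificates}}\{-\beta\log z-\Ex\log v_U(X)\},\\
 \Theta(P_{XU})&=\min\{b,H(X\mid U)\}-\Lambda(P_{XU}).
\end{split}\label{eq:theta}
\end{equation}
On a fixed alphabet $\Lambda$ is an infimum of continuous functions, so $\Theta$ is lower semicontinuous.

\lead{Lemma 1} We have $J=H(X\mid U)-\Lambda$ and $G_b(P)=\sup_{P_X=P}\Theta(P_{XU})$. In particular $G_{b+s}\le G_b+s$ for $s\ge0$. The continuity and cardinality assertions of Theorem~1 hold.

\lead{Proof} Conditional mutual information is continuous and convex in $P_{T\mid XU}$. Give the quota the multiplier $-\log z$. Minimax yields
\[
 J=\sup_{0<z\le1}\Big\{\beta\log z+\sum_uP_U(u)\,g_z(P_{X\mid u})\Big\},
\]
where $g_z(P)$ is the minimum of $I(X;T)-\Ex\,c_T(X)\log z$ subject to $X\sim P$ and $a_T(X)=1$. Write $I(X;T)=\min_\sigma\Ex\,D(P_{T\mid X}\|\sigma)$, with $\sigma$ a law on trees. Optimizing each row of the channel first, by (\ref{eq:gibbs}), gives
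\[
 g_z(P)=\min_\sigma\{-\Ex_P\log\alpha_\sigma(X)\},\qquad
 \alpha_\sigma(x)=\sum_T\sigma(T)a_T(x)z^{c_T(x)}.
\]
Let $\alpha$ be optimal. Set $v^*=P/\alpha$ on the support of $P$ and $v^*=0$ elsewhere. The first-order conditions toward the single trees say that $N_z(v^*)\le1$. Also $H(P)+\Ex_P\log v^*=g_z(P)$. For any other $v$ with $N_z(v)\le1$, Jensen's inequality gives $\Ex_P\log(v\alpha/P)\le\log\langle v,\alpha\rangle\le0$. Hence
\[
 g_z(P)=H(P)+\max_{N_z(v)\le1}\Ex_P\log v(X).
\]
This is the entropy splitting identity of \cite{CKLMS}. Now replace $v$ by $(1-\eta)v+(\eta/n)\one$. The new vector is feasible, has entries in $[\eta/n,1]$, and lowers $\Ex\log v$ by at most $-\log(1-\eta)$. Thus positive vectors suffice and $J=H(X\mid U)-\Lambda$.

If $H(X\mid U)\le b$ then $\Theta=J$. Otherwise append to $U$ a copy of $X$ that is erased independently with probability $b/H(X\mid U)$. The new variable $U'$ has $H(X\mid U')=b$. Every certificate for $U$ serves for $U'$ with the same value. Therefore $J(P_{XU'})\ge\Theta(P_{XU})$, which proves the second identity.

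Fix a joint law and a certificate. By Carath\'eodory's theorem we can keep and reweight at most $n+2$ values of $U$ while preserving $P_X$, $H(X\mid U)$ and $\Ex\log v_U(X)$. This proves the cardinality bound for both suprema. Finally restrict to such $U$ and to entries $v_u(x)\in[\eta/n,1]$. For a fixed channel $P_{U\mid X}$ and a fixed certificate, the objective is a function of $P$, and these functions are equicontinuous. Their supremum is continuous and lies within $-\log(1-\eta)$ of $G_b$. Letting $\eta\to0$ shows that $G_b$ is continuous.\done

\subsection{Converse: the reader trusts its own guesses}
The reader wins only if every guess is right. It therefore loses nothing by treating its earlier guesses as facts.

\lead{Proof of Theorem 1(i)} Choose an integer $m$ with $\log(1+n/m)\le\varepsilon/2$. Fix a receipt and let $A$ be the support of its column. For a prefix $w$ of a member of $A$, let $\mu(\cdot\mid w)$ be the law of the next fact in a uniform member of $A$ with that prefix. Round it to
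\[
 u_w(x)=\frac{\lceil m\,\mu(x\mid w)\rceil}{m+n}\ \ge\ 2^{-\varepsilon/2}\mu(x\mid w).
\]
The vectors $u_w$ have sum at most one. They lie in a finite set that depends only on $m$ and $n$.

Fix $\bx\in A$ and let $u_i$ be the vector attached to $(x_1,\ldots,x_{i-1})$. The unrounded probabilities along $\bx$ multiply to $1/|A|$. Hence $\prod_iu_i(x_i)\ge2^{-t(b+\varepsilon/2)}$. For the joint type $P_{XU}$ of the pairs $(x_i,u_i)$ this gives
\begin{equation}
 H(X\mid U)\le-\frac1t\sum_i\log u_i(x_i)\le b+\varepsilon/2 . \label{eq:surprise}
\end{equation}
By Lemma~1, $J(P_{XU})\le G_b(P_{\bx})+\varepsilon/2$.

Take a law $P_{XUT}$ attaining $J$. Round each count $tP_{XUT}(x,u,T)$ down, and assign the remaining occurrences of $(x,u)$ to the free tree $T_x$. The result is a joint type $P'$ with the same $(X,U)$ marginal. Under $P'$ the tree is always correct and its mean cost is at most $\beta$. The rounding moves $O(1/t)$ mass on a fixed alphabet, so $I_{P'}(X;T\mid U)\le J+o(1)$ uniformly.

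The reader first guesses a joint type uniformly at random. It then visits the records in order. At record $i$ it computes $u_i$ from its previous guesses, draws a tree from the guessed conditional law of $T$ given $u_i$, and runs that tree. It gives up if a step is undefined or a question would exceed the quota.

With inverse polynomial probability the guessed type is $P'$. Consider any tree sequence whose joint type with $(\bx,\bu)$ is $P'$. Along it, by induction, every guess is correct and the reader computes the true $u_i$. The total cost is at most $\beta t$. The reader draws this sequence with probability $\prod_iP'(T_i\mid u_i)=2^{-tH_{P'}(T\mid U)}$. There are $2^{t(H_{P'}(T\mid X,U)-o(1))}$ such sequences. The success probability is thus at least $2^{-t(J+o(1))}$. The bound is uniform over receipts and over $\bx\in A$.\done

\subsection{Achievability against interleaved questions}
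The reader above finishes each record before it starts the next. The recorder must also withstand readers who interleave their questions and postpone every guess.

\lead{Lemma 2} Fix a deterministic reader and a receipt. Let $B$ be the set of blocks it identifies and let $c(\bx)$ be its expenditure. For all $v_1,\ldots,v_t\ge0$ and $0<z\le1$,
\[
 \sum_{\bx\in B}z^{c(\bx)}\prod_iv_i(x_i)\le\prod_iN_z(v_i).
\]
\lead{Proof} Let $s$ be a history of questions and answers on record $i$. For a continuation tree, sum $z^{\text{further cost}}v_i(x)$ over the facts $x$ that agree with $s$ and are guessed correctly. Let $N_i(s)$ be the largest such sum. The empty history gives $N_z(v_i)$. If $x$ agrees with $s$, then $N_i(s)\ge v_i(x)$. If question $f$ is permitted next at price $\lambda$, then $N_i(s)\ge z^\lambda\sum_yN_i(s,f,y)$, where $y$ ranges over its answers.

A node of the block policy has one local history $s_i$ for each record. We claim that the blocks identified below this node, discounted only by their further cost, contribute at most $\prod_iN_i(s_i)$. At a leaf at most one block is identified, and the first inequality applies. At an internal node only one local history changes, and the second inequality completes the induction. The claim at the root is the lemma.\done

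\lead{Lemma 3} Let $\Psi(P_{XU})$ be upper semicontinuous on each finite alphabet. Suppose every law on $\XX$ is the marginal of a joint law with $\Psi<0$. Then for all large $t$ every type on $\XX$ is the marginal of a joint type with $\Psi<0$, on an alphabet of bounded size.

\lead{Proof} For each $P$ choose such a joint law and a channel $P_{U\mid X}$ that generates it. Some radius $\rho_P>0$ keeps $\Psi<0$ within $\ell_1$ distance $2\rho_P$ of that joint law. Finitely many of the open balls with center $P$ and radius $\rho_P$ cover the simplex. Given a type, apply the channel of a ball containing it. Rounding the counts separately for each fact preserves the marginal and moves $O(1/t)$ further mass.\done

\lead{The recorder} Assign to each type $P$ a joint type $P_{XU}$ with that marginal. On a block $\bx$ of type $P$, draw $\bu$ uniformly among the sequences having joint type $P_{XU}$ with $\bx$. Let $\CC(\bu)$ be the set of blocks having this joint type with $\bu$. Its size $|\CC|$ does not depend on $\bu$. Split it in a fixed way into $\lceil|\CC|/K\rceil$ pieces of size at most $K$. Publish $P$, $\bu$ and the piece containing $\bx$, and keep the rank of $\bx$ in that piece. Note that
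\begin{equation}
 \frac{\lceil|\CC|/K\rceil}{|\CC|}\le\frac1K+\frac1{|\CC|}\le2^{-t(\min\{b,H(X\mid U)\}-o(1))}. \label{eq:pieces}
\end{equation}

\lead{Proof of Theorem 1(ii) and (\ref{eq:main})} Apply Lemma~3 to $G_b(P_X)-\Theta(P_{XU})-\varepsilon/2$. Its hypotheses hold by Lemma~1. Use the resulting joint types in the recorder. If $\bx$ is uniform of type $P$, then given $\bu$ it is uniform on $\CC(\bu)$.

Take a certificate and apply Lemma~2 with $v_i=v_{u_i}$. Every identified member of $\CC(\bu)$ contributes at least $z^{\beta t}2^{t\Ex\log v_U(X)}$ to a sum that is at most one. On each piece a deterministic reader therefore identifies at most $2^{t\Lambda}$ blocks. By (\ref{eq:pieces}) its success probability is at most
\begin{equation}
 2^{t\Lambda}\,\lceil|\CC|/K\rceil/|\CC|\le2^{-t(\Theta(P_{XU})-o(1))}. \label{eq:class}
\end{equation}
A randomized reader is a mixture of deterministic ones. This proves (ii).

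Under $\pi^t$ the type $P$ has probability $2^{-t(D(P\|\pi)+o(1))}$, and the block is uniform given its type. Sum (i) and (ii) over the polynomially many types. Continuity of $D(\cdot\|\pi)+G_b$ gives (\ref{eq:main}).\done

\section{The budget curve of a pooled grid}\label{sec:grid}
Symmetry removes the auxiliary variable. Define
\[
 \omega_z(p)=\max\{\|v\|_{1/p}:\ v\ge0,\ N_z(v)\le1\}.
\]
The feasible set is a polytope, so only its vertices need to be examined.

\lead{Corollary 1} Suppose $\pi$ is uniform and a transitive group of permutations of $\XX$ permutes the partitions induced by the questions. Then
\begin{equation}
 E(b,\beta)=\sup_{0<z\le1}\ \min_{0\le p\le1}\{\beta\log z+(1-p)b+\log\omega_z(p)\}. \label{eq:sym}
\end{equation}
\lead{Proof} Let $\Theta^*$ be the supremum of $\Theta$ over all joint laws, with any marginal. Theorem~1 gives $E\le G_b(\pi)\le\Theta^*$. For the reverse bound, approximate a joint law by joint types and fix one class $\CC(\bu)$ at each length. Given $\bx$, choose uniformly a tuple $g$ of group elements with $g\bx\in\CC(\bu)$. Publish $g$ and the piece containing $g\bx$. By transitivity every block has the same number of choices, so $g\bx$ is uniform on $\CC(\bu)$ given $g$. A question about $\bx$ is equivalent to a permitted question about $g\bx$. Thus (\ref{eq:class}) applies, and lower semicontinuity gives $E\ge\Theta^*$.

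Write $\min\{b,H\}=\min_p\{(1-p)b+pH\}$. At fixed $z$ the attainable pairs $(H(X\mid U),\Ex\log v_U(X))$ form a convex set, because auxiliary variables can be mixed on disjoint alphabets. Minimax moves the minimum over $p$ outside. By (\ref{eq:gibbs}) the supremum of $pH(X\mid U)+\Ex\log v_U(X)$ is $\log\omega_z(p)$.\done

Now let $\XX$ be a full grid with at least two rows and two columns and a uniform population. The questions are the two coordinates and the prices are $(0,1)$. This is the geometry of \cite[Thm.~7]{AA}. Write $h$ for binary entropy.

\lead{Theorem 2} For every such grid, $0\le b\le2$ and $0\le\beta\le1$,
\begin{equation}
 E(b,\beta)=\max_{\substack{0\le\theta\le1\\0\le\delta\le1/2}}
 \left[\min\{b,2\theta h(\delta)\}-(\theta+\beta)\,h\!\left(\min\Big\{\frac12,\frac{2\theta\delta}{\theta+\beta}\Big\}\right)\right], \label{eq:grid}
\end{equation}
where the bracket is zero at $\theta=0$.

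\lead{Proof} For a row or column $w$ of $v$, put $\nu(w)=\max\{\|w\|_\infty,z\|w\|_1\}$. The two terms correspond to guessing and to paying. Let $r_i$ and $s_j$ be the values of $\nu$ on row $i$ and column $j$. Then $N_z(v)=\max\{\sum_ir_i,\sum_js_j\}$. We claim that
\begin{equation}
 \omega_z(p)=\max\big\{1,\ \|(z,1-z)\|_{1/p}^2/z\big\}\qquad(1/2\le z\le1). \label{eq:omega}
\end{equation}
A point mass attains the first term. The matrix $(z,1-z)^{\!\top}(z,1-z)/z$ on a $2\times2$ subgrid has $N_z=1$ and attains the second.

For the upper bound let $N_z(v)\le1$, $q=1/p<\infty$ and $\tau=(1-z)/z\le1$. A vector with $\nu(w)\le r$ has entries at most $r$ and sum at most $(1+\tau)r$. Convexity gives
\begin{equation}
 \|w\|_q^q\le(1+\tau^q)r^q. \label{eq:row}
\end{equation}
Suppose every $r_i\le z$. Then the vector $(r_i)$ has $\nu\le z$, and two applications of (\ref{eq:row}) give $\|v\|_q^q\le z^q(1+\tau^q)^2$. This is the $q$th power of the second term in (\ref{eq:omega}). The same argument applies if every $s_j\le z$. Otherwise relabel and transpose so that $z<r_1\le s_1$. We have $v_{11}\le r_1$. The rest of the first row sums to at most $\sum_{j>1}s_j\le1-r_1$. Applying (\ref{eq:row}) to the other rows gives
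\[
 \|v\|_q^q\le r_1^q+(2+\tau^q)(1-r_1)^q .
\]
The right side is convex in $r_1\in[z,1]$. Its endpoint values are $z^q(1+\tau^q)^2$ and $1$. This proves (\ref{eq:omega}), with $p=0$ following by continuity.

Values $z<1/2$ can be discarded in (\ref{eq:sym}). Indeed $v_{ij}^2\le r_is_j$ gives $\omega_z(1/2)\le1$, so such a $z$ contributes at most $b/2-\beta$. By (\ref{eq:omega}), $z=1/2$ contributes $\min_p\{(1-p)b+\max(0,2p-1)\}-\beta$. This equals $b/2-\beta$ when $b\le2$. The value $z=1$ can be discarded by continuity.

For $1/2\le z<1$, equations (\ref{eq:gibbs}) and (\ref{eq:omega}) give
\[
 \log\omega_z(p)=\max_{\theta,\delta}\ \theta\big[2p\,h(\delta)+(1-2\delta)\log z+2\delta\log(1-z)\big],
\]
with the ranges in (\ref{eq:grid}). The objective is concave in $(\theta,\theta\delta)$ and affine in $p$. Minimax turns (\ref{eq:sym}) into the supremum over $\theta,\delta,z$ of
\[
 \min\{b,2\theta h(\delta)\}+(\theta+\beta-2\theta\delta)\log z+2\theta\delta\log(1-z).
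\]
The supremum over $z$ is at $1-z=\min\{1/2,\,2\theta\delta/(\theta+\beta)\}$, which gives (\ref{eq:grid}).\done

\lead{Reading the formula} The recorder publishes a fraction $1-\theta$ of the records. For each remaining record it names a $2\times2$ subgrid with a preferred row and column, each wrong with probability $\delta$. At $\beta=0$, the bound $\omega_z(1/2)\le1$ and the choice $(\theta,\delta)=(b/2,1/2)$ give $E=b/2$. Three pooled states per record then hold the reader to $3^{-t/2+o(t)}$. Separate three-state receipts allow $(2/3)^t$ by \cite[Thm.~7]{AA}.

Those uniform squares give no protection once $\beta\ge b/2$, since the reader can follow up on every hidden record. Biased squares continue to protect the block. At $\theta=1$ and small $\delta>0$ the bracket is $2h(\delta)-(1+\beta)h(2\delta/(1+\beta))$. Strict concavity makes it positive for $\beta<1$. Thus $E(b,\beta)>0$ whenever $b>0$ and $\beta<1$.

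\section{A rate formula for arbitrary fact spaces}\label{sec:exo}
We return to the exogenous game of \cite{AA}. Let $\EE$ be a finite family of nonempty subsets covering $\XX$, and let $\Gamma(A)$ be the set of contexts meeting $A$. Identify a label tuple $\be$ with the box $e_1\times\cdots\times e_t$. The optimal worst-context guessing factor is
\[
 C_t(b)=\inf_W\ \max_{\be\in\EE^t}\ \sum_r\max_{\bx\in\be}W(r\mid\bx).
\]
For $0\le p\le1$ consider the finite convex program
\begin{equation}
 \Phi(p)=\max\Big\{\sum_xy_x:\ y\ge0,\ Q\in\Delta(\EE),\ \|y\one_A\|_{1/p}\le Q(\Gamma(A))\ \text{for all }A\subseteq\XX\Big\}. \label{eq:phi}
\end{equation}

\lead{Theorem 3} For every finite incidence structure and every $b\ge0$,
\[
 \lim_{t\to\infty}t^{-1}\log C_t(b)=R(b):=\sup_{0\le p\le1}\{\log\Phi(p)-(1-p)b\}.
\]
Moreover $C_t(b)\ge2^{tR(b)}$ at every block length.

If a symmetry group is transitive on facts, averaging makes $y$ constant and $Q$ uniform on each context orbit. The formula then becomes the dual expression in the proof of \cite[Thm.~5]{AA}.

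\subsection{Converse with weighted facts}
The next lemma adds the weights $y$ to the level-set argument of \cite{AA}.

\lead{Lemma 4} Let $Q$ be nonnegative weights on subsets of a finite set, with any total mass. Suppose $y\ge0$ and $\|y\one_A\|_{1/p}\le Q(\Gamma(A))$ for all $A$. If $V\ge0$ is a function on blocks with at most $k$ nonzero entries, then
\[
 \sum_{\be}Q^{\otimes t}(\be)\max_{\bx\in\be}V(\bx)\ \ge\ \|y^{\otimes t}V\|_{1/p}\ \ge\ k^{-(1-p)}\sum_{\bx}y^{\otimes t}(\bx)V(\bx).
\]
\lead{Proof} At $t=1$ the left side equals $\int_0^\infty Q(\Gamma(\{V>s\}))\,ds$. The hypothesis and the triangle inequality bound it below by $\|yV\|_{1/p}$. For larger $t$, move the maximum over $x_1\in e_1$ outside the sum over the other labels. This can only decrease the expression. Apply the inductive bound to each $V(x_1,\cdot)$, and then the case $t=1$ to the vector of their weighted norms. The second inequality is H\"older's.\done

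Apply the lemma to every column of a recorder, with an optimizer of (\ref{eq:phi}), and sum over receipts. The rows of $W$ sum to one. The mean factor under $Q^{\otimes t}$ is therefore at least $K^{-(1-p)}\Phi(p)^t$. This proves $C_t(b)\ge2^{tR(b)}$.

\subsection{Achievability one type at a time}
Fix $0<\eta<1$ and let $\mathcal Q$ be the set of laws with $Q(e)\ge\eta/|\EE|$ for all $e$. Define
\[
 N^Q(v)=\sum_eQ(e)\max_{x\in e}v(x),\qquad
 \kappa_Q(P)=\inf_{v>0}\{\log N^Q(v)-\Ex_P\log v(X)\}.
\]
On $\mathcal Q$ the function $\kappa_Q(P)$ is concave in $Q$ and lies between $\log(\eta/|\EE|)$ and $0$. Put
\[
 \Psi(P_{XU})=\max_{Q\in\mathcal Q,\ 0\le p\le1}\Big\{H(X)-(1-p)b+\sum_uP_U(u)\big[\kappa_Q(P_{X\mid u})-pH(P_{X\mid u})\big]\Big\}.
\]
The expression in braces is an infimum, over vectors $(v_u)$, of functions continuous in $(P_{XU},Q,p)$. Hence it is upper semicontinuous, and so is $\Psi$.

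\lead{Every marginal has a good auxiliary variable} Fix $P$ with support $S$. A joint law with marginal $P$ is a finite mixture of laws on $S$ with barycenter $P$. The braces are affine in this mixture and concave in $(Q,p)$. By minimax we may fix $(Q,p)$ before minimizing over mixtures.

The infimum of the sum over $u$ is then the lower convex envelope of $\kappa_Q-pH$ on $\Delta(S)$, evaluated at $P$. Since $P$ is in the relative interior, the envelope has a supporting affine function there. Write it as $P'\mapsto\Ex_{P'}\log y(X)$, with $y>0$ on $S$ and $y=0$ elsewhere. It lies below $\kappa_Q-pH$. Thus for all $P'\in\Delta(S)$ and $v>0$,
\[
 pH(P')+\Ex_{P'}\log(yv)\le\log N^Q(v).
\]
By (\ref{eq:gibbs}), $\|yv\|_{1/p}\le N^Q(v)$. Letting $v\to\one_A$ shows that $(y,Q)$ is feasible in (\ref{eq:phi}). The infimum of the braces is therefore
\[
 H(P)+\Ex_P\log y-(1-p)b\ \le\ \log\sum_xy_x-(1-p)b\ \le\ R(b).
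\]
So $\inf_{P_X=P}\Psi\le R(b)$. For any $\varepsilon>0$ and large $t$, Lemma~3 assigns to every type a joint type with $\Psi<R(b)+\varepsilon$.

\lead{The factor of the recorder} Use these joint types in the recorder of Section~\ref{sec:main}. Fix a label tuple $\be$ and a type $P$. Let $n_X$ and $n_U$ count the sequences with the two marginal types. Let $n_{U\mid X}$ count the choices of $\bu$ for one block. Double counting gives $n_U|\CC|=n_Xn_{U\mid X}$. Every nonzero channel entry for this type equals $1/n_{U\mid X}$. Let $\varphi(\be)$ be the fraction of the sequences $\bu$ for which $\CC(\bu)$ meets $\be$. By (\ref{eq:pieces}), the receipts of type $P$ contribute at most
\begin{equation}
 \frac{n_U\,\varphi(\be)\,\lceil|\CC|/K\rceil}{n_{U\mid X}}\le\varphi(\be)\,2^{t(H(X)-\min\{b,H(X\mid U)\}+o(1))}. \label{eq:contrib}
\end{equation}

The fraction $\varphi(\be)$ depends only on the type of $\be$. Mix that type with the uniform law, with weights $1-\eta$ and $\eta$, to obtain $Q\in\mathcal Q$. Under $Q^{\otimes t}$ the type class of $\be$ has probability at least $(1-\eta)^t(t+1)^{-|\EE|}$. For any $\bu$, any tuple $\be'$ and any positive vectors $v_u$,
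\[
 \one\{\CC(\bu)\text{ meets }\be'\}\le2^{-t\Ex\log v_U(X)}\prod_i\max_{x\in e'_i}v_{u_i}(x).
\]
Average over $\be'\sim Q^{\otimes t}$ and over $\bu$, and optimize the vectors. This gives
\[
 \varphi(\be)\le(1-\eta)^{-t}(t+1)^{|\EE|}\,2^{t\sum_uP_U(u)\kappa_Q(P_{X\mid u})}.
\]
Hence (\ref{eq:contrib}) is at most $(1-\eta)^{-t}2^{t(\Psi+o(1))}$, uniformly in $\be$ and $P$. Sum over types, and let $\varepsilon$ and $\eta$ tend to zero. This completes the proof of Theorem~3.\done

\subsection{Three facts on a path}
Take the contexts $\{1,2\}$ and $\{2,3\}$. No symmetry moves the middle fact. By convexity and reflection we may take $Q$ uniform and $y_1=y_3$. The constraints reduce to $y_1\le1/2$ and $\|y\|_q\le1$, where $q=1/p$. Therefore
\[
 \Phi(1/q)=\begin{cases}3^{1-1/q},&1\le q\le\log3,\\ 1+(1-2^{1-q})^{1/q},&q\ge\log3.\end{cases}
\]
Numerically $R(1)\approx0.281$. With all three pairs as contexts the rate is $1-\log_32\approx0.369$ \cite[Thm.~4]{AA}. For large $q$ the objective in Theorem~3 is $1-b+b/q-O(2^{-q})$. Thus $R(b)$ strictly exceeds the early-context rate $1-b$ throughout $0<b\le1$.

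\section{What does the reader gain by waiting for answers?}\label{sec:rounds}
Let the facts be uniform pairs $(j,a)\in\{0,1\}^2$. Question $i\in\{0,1\}$ returns the pointer $j$, and also the payload $a$ if $i=j$. Each record allows one free question. A \emph{committed} reader knows the recorder but fixes all questions before seeing the receipt. A \emph{one-round} reader fixes them after the receipt and before any answer. An \emph{adaptive} reader is the reader of Section~\ref{sec:main}. All three guess after seeing the receipt and every answer. Put $\gamma=\log(4/3)$.

\lead{Theorem 4} On this menu, for every $b\ge0$, the optimal identification exponent is $\gamma\min\{1,b/\log k\}$, where $k$ depends on the reader as follows.
\begin{center}
\begin{tabular}{@{}lccc@{}}\toprule
Reader&Committed&One-round&Adaptive\\\midrule
$k$&$2$&$8/3$&$4$\\\bottomrule
\end{tabular}
\end{center}

\lead{Converse} Ignoring the receipt gives success $(3/4)^t$, so each exponent is at most $\gamma$. It remains to prove the bound $\gamma b/\log k$.

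Condition on a receipt. For each pointer vector $\mathbf j$ of positive posterior mass $m_{\mathbf j}$, let $k_{\mathbf j}$ count its possible payload vectors. Then $\sum m_{\mathbf j}=1$ and $\sum k_{\mathbf j}\le K$. The answers always reveal $\mathbf j$. Uniformly random questions reveal each payload independently with probability $1/2$. Apply Lemma~4 on $\{0,1\}$ with weight $1/2$ on each nonempty subset, $y=\one$ and $p=1-\gamma$. Its hypothesis holds because $2^{1-\gamma}=3/2$. Summing over $\mathbf j$ shows that random questions have mean success
\begin{equation}
 \bar S\ge\sum_{\mathbf j}m_{\mathbf j}\,k_{\mathbf j}^{-\gamma}. \label{eq:random}
\end{equation}
This is at least $K^{-\gamma}$ at every receipt. Some fixed question vector therefore has overall success at least $K^{-\gamma}$, which settles the committed reader.

Let $S$ be the success of the best question vector at this receipt. Asking $\mathbf j$ identifies every block with pointers $\mathbf j$, so $m_{\mathbf j}\le S$. By (\ref{eq:random}) and Jensen's inequality,
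\[
 S\ \ge\ S^{-\gamma}\sum_{\mathbf j}m_{\mathbf j}\,(k_{\mathbf j}/m_{\mathbf j})^{-\gamma}\ \ge\ S^{-\gamma}K^{-\gamma}.
\]
Thus $S\ge K^{-\gamma/(1+\gamma)}$, and $1+\gamma=\log(8/3)$.

For the adaptive reader, flipping the two bits gives a transitive group as in Corollary~1. Here
\[
 N_z(v)=\max_av(0,a)+\max_av(1,a)+\max_j\min_av(j,a).
\]
Each term equals the integral of its values on the level sets of $v$. On indicators, $N_z(\one_A)=\min\{|A|,3\}\ge|A|^p$ with $p=(\log3)/2$. The triangle inequality gives $N_z(v)\ge\|v\|_{1/p}$. Hence $\omega_z(p)\le1$, and (\ref{eq:sym}) bounds the exponent by $(1-p)b=\gamma b/2$.

\lead{Matching recorders} Protect $s=\min\{t,\lfloor tb/\log k\rfloor\}$ records and publish the others. It suffices to reach success $(3/4)^s$, up to a polynomial factor, with at most $k^s$ states. Against the committed reader, publish the pointers and keep the payloads. Each fixed question misses its pointer independently with probability $1/2$, so success is $(3/4)^s$. Against the adaptive reader, keep the $s$ records whole. At most $3^s$ transcripts must then distinguish $4^s$ equally likely blocks.

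For the one-round reader let $m=\lfloor(4/3)^s\rfloor$. We need masks $\xi_1,\ldots,\xi_m\in\{0,1\}^s$ with
\begin{equation}
 Z_w:=\sum_{\ell=1}^m2^{-\operatorname{dist}(w,\xi_\ell)}\le s+2\qquad\text{for every }w\in\{0,1\}^s, \label{eq:masks}
\end{equation}
where dist is Hamming distance. Choose them independently and uniformly. Each summand lies in $[0,1]$ and has mean $(3/4)^s$. Hence $\Ex\exp(Z_w)\le\exp(\mathrm e-1)$, and $\Pr(Z_w>s+2)<\exp(-s)$. A union bound over the $2^s$ words shows that suitable masks exist.

The recorder draws a uniform $\ell$ and publishes $w_0=\mathbf j\oplus\xi_\ell$. It keeps $\ell$ and the payloads, using $m2^s\le(8/3)^s$ states. The receipt is independent of $\ell$ and of the payloads. Suppose the reader asks $\mathbf i$ and is afterwards told $\ell$. It must still guess $\operatorname{dist}(\mathbf i\oplus w_0,\xi_\ell)$ uniform bits. By (\ref{eq:masks}) its success is at most $(s+2)/m$.\done

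\subsection{A bounded number of rounds}
The gap in Theorem~4 shrinks with the number of rounds, on every menu. An \emph{$L$-round} reader divides the records into at most $L$ groups after seeing the receipt. It fixes the trees for a whole group before receiving any answer about that group.

\lead{Proposition 5} In the setting of Theorem~1, fix $L\ge1$. Against every recorder, some $L$-round reader succeeds with probability at least $2^{-t(E(b,\beta)+(\log n)/L+o(1))}$.

\lead{Proof} Fix a type $P$. Condition on the receipt and on the block having type $P$. The posterior $\mu$ has entropy at most $tb$. Order the records uniformly at random. For $0\le s<t$, let $h_s$ be the mean conditional entropy of record $s+1$ given the first $s$. Then $\log n\ge h_0\ge h_1\ge\cdots\ge0$ and $\sum_sh_s\le tb$. Form consecutive groups of size $w=\lceil t/L\rceil$. If each record is conditioned only on earlier groups, the mean total entropy is
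\[
 \sum_sh_{w\lfloor s/w\rfloor}\le w\log n+\sum_{s\ge w}h_{s-w}\le w\log n+tb=:B.
\]
Fix an order whose total is at most $B$. The variable $-\sum_i\log\mu(x_i\mid\text{earlier groups})$ is nonnegative and has mean at most $B$. It is therefore at most $B+1$ with probability at least $1/(B+1)$.

Run the reader of Theorem~1(i) with these conditional laws in place of $\mu(\cdot\mid w)$. It uses at most $L$ rounds. On the event just described, (\ref{eq:surprise}) holds with $b$ replaced by $b+(\log n)/L+O(1/t)$. The rest of that proof is unchanged. By Lemma~1, success given type $P$ is at least $2^{-t(G_b(P)+(\log n)/L+o(1))}$. Let $P$ approach a minimizer of (\ref{eq:main}).\done

\section{Scope, prior results and limits of the model}\label{sec:scope}
\lead{What is protected} The score is exact identification of the whole block. An optimal recorder may publish many individual records, so a positive exponent promises nothing about any one of them. Answers are truthful and the index stays secret. The results are asymptotic, apart from the finite-length bounds stated explicitly. We make no claim about the running time of the recorders.

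\lead{Relation to prior work} The receipt model and the tree profiles are due to Alpay and Alpay \cite{AA}. The level-set converse and the averaging over label types in Section~\ref{sec:exo} adapt their proof. The weighted program (\ref{eq:phi}) and its attainment without a group action are the additions made here.

Issa and Wagner \cite{IW}, and independently Weinberger and Merhav \cite{WM}, determined exponents of a successful guess in cipher systems. Theorem~1 of \cite{IW} has the same outer form as (\ref{eq:main}), a divergence plus a maximized conditional rate-distortion function. Guessing the joint type is their attack. Their eavesdropper asks no questions, and against a key it either guesses the key or ignores the message. Schieler and Cuff \cite[Cor.~3]{SC} obtain the constraint $H(X\mid U)\le b$ when past source symbols are disclosed to an adversary scored by average distortion. In the receipt game the reader selects and pays for each disclosure, and the score is an exponentially rare event. The converse of Theorem~1 shows that this reader can simulate causal disclosure with its own guesses. Lemma~2 shows that interleaving gives it no better exponent against the optimal recorder.

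\lead{Origin of the tools} Using rounded conditional laws of a set as an auxiliary variable comes from the inherently typical subset lemma of Ahlswede, Yang and Zhang \cite{AYZ}. Ahlswede and Zhang \cite{AZ} and Yu \cite{Yu} used that lemma to find isoperimetric exponents for one set under fixed product measures. Those results are close relatives of Theorem~3, which must also cover every block and control the worst label tuple. The duality in Lemma~1 is from \cite{CKLMS}. The one-round case of Theorem~4 follows the approach of Alon, Moshkovitz and Solomon \cite{AMS} to traces of set families, with a random union of subcubes on one side and a dense-or-sparse alternative on the other. Their denominator $2-\log(1+\alpha)$ equals $\log(8/3)$ at $\alpha=1/2$. The random-order entropy argument in Proposition~5 is standard \cite{Han,RT}.

\lead{What remains open} We have no formula for the one-round exponent on a general menu. Theorem~4 shows that it can differ from both the committed and the adaptive exponent. We do not know whether the order $1/L$ in Proposition~5 is sharp. For grids with $b>2$, equation (\ref{eq:sym}) still gives the exponent, but we have not reduced it to an explicit form.

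\end{document}
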